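# Best and Worst Spectral Arrangements for the Sampling of Periodic Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic stationary Gaussian process can be measured by time samples or by Fourier coefficients. The best mean-square error from $M$ Fourier coefficients does not change when the variances are permuted among the frequencies. We ask how much the best error from $M$ freely placed time samples can change. For spectra that decay like $|k|^{-\alpha}$, the ratio of the two errors lies asymptotically between $1$ and
$$C_\alpha=(\alpha-1)\left(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\right)^{\alpha}.$$
We show that both values are attained as limits, by two explicit permutations that depend neither on $M$ nor on the process. The best one is lacunary. The worst one sorts the frequencies by their size and their least prime factor, and no sampling set then does asymptotically better than determinantal random sampling. Without an assumption on the decay, we show that the worst ratio is at least $\sqrt M/2$.

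## I. Introduction

We study the recovery of a periodic random signal $s$ from $M$ exact measurements that we are free to choose. The signal is a *Gaussian bridge* in the sense of Badoual, Fageot, and Unser [1], that is, a stationary process on the circle that is whitened by a shift-invariant operator $\mathrm L$. Performance is measured by the minimum mean-square error (MMSE).

### A. Time vs. Fourier Sampling

Two kinds of measurements are examined in [1]: the values $s(t_m)$, which lead to periodic splines, and the coefficients $\widehat s[k_m]$. With Fourier coefficients, the best strategy is to measure the $M$ strongest frequencies, wherever they are. Time samples suffer from aliasing, which depends on where the strong frequencies lie.

The operators of [1] have an essentially arbitrary frequency response, so we can permute this response and remain in the class. This raises a question. *Among bridges with the same variances, which are the easiest and the hardest to sample, and by how much do they differ?* Lower bounds are the difficult part, since the sampling locations may be tuned to the permutation.

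### B. Related Works

*a) Samples vs. linear measurements.* The optimal sampling of classical processes is treated by Ritter [2]. In the mean-square setting, samples achieve the same rates as arbitrary linear measurements [3], and constant-factor oversampling gives a constant-factor guarantee [4].

Explicit constants come from volume sampling, which draws the locations with probability proportional to a Gram determinant [5]–[7]. Dereziński, Khanna, and Mahoney deduced a ratio $O(\alpha)$ for eigenvalues of order $k^{-\alpha}$ [8]. The lower bounds in [5], [6], [8] use finite matrices whose eigenvalues drop abruptly. Fornace asked how tight volume sampling is for prescribed eigenvalues and the worst eigenvectors [9, Problem 4.7]. In our problem the eigenvectors are fixed to be sinusoids, only their order is free, and the locations range over a continuum. We know of no earlier matching lower bound in this setting.

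*b) Sampling of multiband signals.* Kozma, Nitzan, and Olevskii used translations of comb-like sets to construct a set with no Riesz basis of exponentials [10]. Translation arguments also underlie recent results on balls and triangles [11] and on the tradeoff between density and stability [12]. These works concern frame bounds rather than estimation errors.

We borrow the translation principle from [10]. The description of an MMSE estimator by gains and interference powers is standard in multiuser detection [13]. Our use of many independent congruences was suggested by the tribes function [14].

### C. Outline and Main Contributions

Section II fixes the notation and recalls the volume-sampling bound. In Section III, we establish an inequality that holds for every sampling set when the spectrum follows a prime sieve (Proposition 3). We use it to identify the best and worst arrangements, with exact constants (Theorem 1). Section IV shows that a large null space can make the loss unbounded (Theorem 2). Sections V and VI discuss the results and conclude. The Appendix contains the proofs.

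## II. Mathematical Background for Sampled Bridges

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e_k(t)=\mathrm e^{\mathrm j2\pi kt}$.

### A. Gaussian Bridges and Their Rearrangements

Let $\mathrm L$ be a real shift-invariant operator whose frequency response $\widehat L[k]$ has at most polynomial growth and finitely many zeros, and let $\gamma_0>0$. The bridge $s\sim\mathcal{GB}(\mathrm L,\gamma_0^2)$ is the real, zero-mean, stationary Gaussian process whose Fourier coefficients are uncorrelated, with variances
$$
\widehat h[k]=\begin{cases}|\widehat L[k]|^{-2},&\widehat L[k]\ne0,\\ \gamma_0^{-2},&\widehat L[k]=0.\end{cases}
$$
We call $\widehat h$ the *spectrum*. We assume that it is summable, so that samples are well defined [1, Props. 3 and 6].

We denote by $\mathcal T_M(s)$ the infimum of $\mathbb E\|s-\tilde s\|_{L_2}^2$ over all locations $t_1,\dots,t_M$ and all estimators $\tilde s$ based on the $s(t_m)$. We denote by $\mathcal F_M(s)$ the sum of all but the $M$ largest terms of $\widehat h$. This is the error obtained from the best $M$ sine and cosine coefficients.

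**Definition 1.** A *rearrangement* is a bijection $\phi$ of $\mathbb Z$ of at most polynomial growth with $\phi(-k)=-\phi(k)$. The bridge $s_\phi$ has frequency response $\widehat L\circ\phi$ and the same $\gamma_0$.

The spectrum of $s_\phi$ is $\widehat h\circ\phi$. Hence $\mathcal F_M(s_\phi)=\mathcal F_M(s)$.

### B. The Error at Each Frequency

Fix a nonempty set $T$ of at most $M$ locations. Let $X$ be the space of sequences $\xi[k]=\sum_{t\in T}b_te_k(t)$, with $b_t\in\mathbb C$. For a nonnegative summable sequence $\eta$, not necessarily even, the *gain* $\beta_k(\eta)$ is the $k$th diagonal entry of the orthogonal projector of $\ell_2(\mathbb Z)$ onto $\sqrt\eta\,X$. We set
$$c_k(\eta)=\eta[k]\,(1-\beta_k(\eta)),\qquad \mathcal E(\eta,T)=\sum_kc_k(\eta).$$

**Proposition 1.** *The following properties hold.*

1. *The MMSE of $s$ given its samples on $T$ is $\mathcal E(\widehat h,T)$. Each $c_k$ is nondecreasing in $\eta$.*
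2. *We have $0\le\beta_k\le1$ and $\sum_k\beta_k=\dim(\sqrt\eta\,X)\le M$.*
3. *For $x\in\mathbb Z$, $\beta_k(\eta[\cdot+x])=\beta_{k+x}(\eta)$.*
4. *If $\eta$ and $\eta'$ differ at no more than $n$ frequencies, then $\sum_k|\beta_k(\eta)-\beta_k(\eta')|\le2n$.*
5. *If $\eta[k]>0$, then $\beta_k=\eta[k]/(\eta[k]+\zeta_k)$, where*
$$\zeta_k=\min\Big\{\sum_{n\ne k}\eta[n]\,|\xi[n]|^2:\ \xi\in X,\ \xi[k]=1\Big\}.$$

See Appendix A for the proof. Items 1 and 2 imply that $\mathcal T_M\ge\mathcal F_M$. Item 3 has no counterpart for Fourier measurements, and it is the source of our lower bounds.

### C. An Upper Bound for All Arrangements

**Proposition 2.** *For every bridge and $M\ge K\ge1$,*
$$\mathcal T_M(s)\le\frac{M+1}{M-K+1}\,\mathcal F_K(s).\tag{1}$$
*Moreover, $\mathcal T_M(s)\le(M+1)\kappa$ for every $\kappa>0$ such that*
$$\sum_k\frac{\widehat h[k]}{\widehat h[k]+\kappa}\le M.\tag{2}$$

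This is the known volume-sampling argument [5]–[8], which Appendix B recalls in our notation.

## III. Extremal Arrangements

### A. Two Permutations

It suffices to define a rearrangement on the positive integers. Let $p(k)$ be the least prime factor of $k$, with $p(1)=\infty$. Let
$$\rho(x)=\prod_{q<x,\ q\text{ prime}}\Big(1-\frac1q\Big),$$
which is the density of the integers with no prime factor below $x$. By Mertens' theorem, $\rho(x)\log x$ has a finite positive limit [15, Theorem 429].

**Definition 2.** For $2^l\le k<2^{l+1}$, set
$$\tau(k)=2^l\,\rho\big(\min\{p(k),\sqrt l\}\big).$$
The *sieve rearrangement* $\phi_{\rm sv}(k)$ is the rank of $k$ when the positive integers are sorted by increasing $\tau$, with ties broken by size.

Within an octave, the even frequencies thus receive the smallest variances. Next come the odd multiples of $3$, and so on.

**Definition 3.** The *lacunary rearrangement* satisfies $\phi_{\rm lac}(2^{n^2})=n$ whenever $n$ is not a perfect square. It maps the remaining positive integers, in increasing order, to $1,4,9,\dots$.

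### B. The Sieve Inequality

Fix real numbers $2\le P<z$. Let $p_1<\dots<p_r$ be the primes in $[P,z)$, set $p_{r+1}=z$, and let $Q$ be the product of all primes below $z$. Let $\mathcal S_i$ be the set of integers with no prime factor below $p_i$. Define
$$\mathcal B_i=\mathcal S_i\cap p_i\mathbb Z\quad(i\le r),\qquad\mathcal B_{r+1}=\mathcal S_{r+1}.$$
These classes partition $\mathcal S_1$. Finally, let $I_1,\dots,I_b$ be disjoint nonempty intervals of $\mathbb Z$ whose lengths are multiples of $Q$, and let $N$ be their total length.

**Definition 4.** A sequence $\eta$ is *sieved*, with parameter $\delta\in(0,1]$, if it equals a constant $\eta_{\ell,i}$ on each $I_\ell\cap\mathcal B_i$, vanishes elsewhere, and satisfies
$$\delta\le\eta_{\ell,1}\le\dots\le\eta_{\ell,r+1}\le1/\delta\quad\text{for every }\ell.$$

**Proposition 3.** *Let $\eta$ be sieved and set $a_k=\eta[k]/(1+\eta[k])$. Let $\theta_-$ and $\theta_+$ be the smallest and largest of the numbers*
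$$\theta_\ell=\sum_{k\in I_\ell}a_k^2\Big/\sum_{k\in I_\ell}a_k.$$
*Then every nonempty set $T$ of at most $M$ locations satisfies*
$$(1-\theta_-)\,\mathcal E(\eta,T)+\theta_+M\ \ge\ \sum_ka_k-\frac{40\,b}{\delta}\Big(\frac NP+bQ^2\Big).\tag{3}$$

The proof, in Appendix C, rests on the following observation. Omitting one prime $p_i$ from the sieve changes few frequencies. It also makes the spectrum nearly invariant under shifts whose translates of $\mathcal B_i$ tile $\mathcal S_i$. Therefore, no sampling set can shield the stronger frequencies of $\mathcal S_i$ from interference at the expense of the weakest ones, which form $\mathcal B_i$.

### C. Exact Constants

A bridge is of *power type* $\alpha>1$ if $\widehat h[k]\sim c|k|^{-\alpha}$ for some $c>0$. Every constant-coefficient differential operator of order $n\geq1$ gives such a bridge, with $\alpha=2n$.

**Theorem 1.** *Let $s$ be of power type $\alpha$, and set*
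$$C_\alpha=(\alpha-1)\left(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\right)^{\alpha}.$$
*As $M\to\infty$, uniformly over all rearrangements $\phi$,*
$$1\le\frac{\mathcal T_M(s_\phi)}{\mathcal F_M(s)}\le C_\alpha+o(1).\tag{4}$$
*Both bounds are attained:*
$$\lim_{M\to\infty}\frac{\mathcal T_M(s_{\phi_{\rm lac}})}{\mathcal F_M(s)}=1,\qquad\lim_{M\to\infty}\frac{\mathcal T_M(s_{\phi_{\rm sv}})}{\mathcal F_M(s)}=C_\alpha.\tag{5}$$

Appendix D contains the proof. The upper bound in (4) comes from averaging over volume sampling. For the sieve arrangement, this random design is therefore asymptotically optimal among all designs.

**Table I.** Worst ratio for several operators. The best ratio is always $1$.

| $\mathrm L$ | $\alpha$ | $C_\alpha$ |
|---|---|---|
| $\mathrm D$, $\ \mathrm D+\mathrm I$ | 2 | $\pi^2/4\approx2.47$ |
| $\mathrm D^2$, $\ \mathrm D^2+4\pi^2\mathrm I$ | 4 | $3\pi^4/64\approx4.57$ |
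| $\mathrm D^3$ | 6 | $5\pi^6/729\approx6.59$ |

## IV. Operators with a Large Null Space

We now drop the assumption on the decay. When $\gamma_0$ is small, the null-space frequencies of $\mathrm L$ carry most of the energy. We let them fill a band, except for a sparse comb of gaps.

**Theorem 2.** *For all integers $M\ge K\ge1$,*
$$\frac{K}{4(M-K)+2\sqrt K}\ \le\ \sup_s\frac{\mathcal T_M(s)}{\mathcal F_K(s)}\ \le\ \frac{M+1}{M-K+1},\tag{6}$$
*where $s$ ranges over all Gaussian bridges with summable spectrum. In particular, the supremum is at least $\sqrt M/2$ when $M=K$.*

The upper bound is (1), and the lower bound is proved in Appendix E. Suppose that we want to guarantee $\mathcal T_M\le C\mathcal F_K$ for every bridge, where $2\le C\le\sqrt K/4$. By (6), at least $K/(8C)$ extra samples are necessary, and $\lceil K/(C-1)\rceil$ are sufficient.

## V. Discussion

### A. Comparison with the Natural Order

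- For $\mathrm L=\mathrm D$, linear interpolation of uniform samples has error $1/(6M)$. The optimal error is asymptotic to $1/(\pi^2M)$ after the lacunary rearrangement and to $1/(4M)$ after the sieve rearrangement.
- For odd $M$, trigonometric interpolation of uniform samples has error $2\sum_{|k|>M/2}\widehat h[k]$. In the natural order, the ratio in (4) is thus at most $2+o(1)$ for every $\alpha$. In contrast, $C_\alpha\sim\alpha$ as $\alpha\to\infty$.
- The sieve rearrangement barely changes the order of the operator. Up to constants, $\phi_{\rm sv}(k)/k$ lies between $1/\log\log k$ and $\log\log\log k$ for large $k$ (Appendix D).

### B. Scope of the Results

The lower bounds on $\mathcal T_M$ apply to every estimator, including the variational one of [1], and they persist under independent measurement noise. The exact constants concern noiseless data.

Theorem 1 is asymptotic. Its proof needs $\log\log\log M$ to be large, so it makes no prediction for practical sample sizes. Theorem 2 holds for all sizes, but at $M=K$ it leaves a gap between $\sqrt M/2$ and $M+1$ that we have not closed.

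## VI. Conclusion

We have determined how much the position of the frequencies can affect the optimal sampling of a Gaussian bridge of power type. A lacunary arrangement makes time samples asymptotically as informative as Fourier coefficients. An arrangement by least prime factor costs the factor $C_\alpha$, and no arrangement costs more. For general bridges, a constant-factor guarantee requires oversampling by a fixed proportion.

## Appendix

### A. Proof of Proposition 1

By Gaussianity, the MMSE estimator of $\widehat s[k]$ has the form $\sum_tb_ts(t)=\sum_n\widehat s[n]\xi[n]$ with $\xi\in X$. Let $\mathbf 1_k$ be the unit sequence at $k$. Since the $\widehat s[n]$ are uncorrelated, the error is the value at $\eta=\widehat h$ of
$$\min_{\xi\in X}\|\sqrt\eta\,(\mathbf 1_k-\xi)\|^2=\eta[k]\operatorname{dist}(\mathbf 1_k,\sqrt\eta X)^2=c_k(\eta).$$
The left side is nondecreasing in $\eta$. Together with Parseval's relation, this gives item 1. Item 2 holds for any orthogonal projector, and item 3 holds because $X$ is shift-invariant.

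For item 4, let $X_0$ consist of the $\xi\in X$ that vanish wherever $\eta\ne\eta'$. The space $\sqrt\eta X_0=\sqrt{\eta'}X_0$ has codimension at most $n$ in both $\sqrt\eta X$ and $\sqrt{\eta'}X$. Each of the two projectors is therefore the projector onto this common space plus a projector of trace at most $n$.

Finally, $\beta_k$ is the maximum of $\eta[k]|\xi[k]|^2/\|\sqrt\eta\,\xi\|^2$ over the $\xi\in X$ with $\sqrt\eta\,\xi\neq0$. Normalizing $\xi[k]=1$ gives item 5. ∎

### B. Proof of Proposition 2

Let $\mathbf G(T)$ be the covariance matrix of the samples at $T=(t_1,\dots,t_M)$. When it is invertible, the conditional variance of $s(t)$ is $\det\mathbf G(T,t)/\det\mathbf G(T)$. Hence, for every $T$,
$$\mathcal T_M\det\mathbf G(T)\le\int_{\mathbb T}\det\mathbf G(T,t)\,\mathrm dt.$$
Let $\Sigma_m$ be the $m$th elementary symmetric function of the $\widehat h[k]$. The Cauchy–Binet formula and the orthonormality of the $e_k$ give $\int_{\mathbb T^m}\det\mathbf G=m!\,\Sigma_m$. Integrating over $T$ yields
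$$\mathcal T_M\le(M+1)\,\Sigma_{M+1}/\Sigma_M.$$

Any $M+1$ frequencies include at least $M+1-K$ that are not among the $K$ strongest. Thus $(M+1-K)\Sigma_{M+1}\le\Sigma_M\mathcal F_K$, which proves (1).

Now assume (2), and truncate the spectrum to finitely many frequencies. Then $\kappa^{-m}\Sigma_m$ is proportional to $\mathbb P(Y=m)$, where $Y$ is a sum of independent Bernoulli variables with means $\widehat h[k]/(\widehat h[k]+\kappa)$. By Darroch's theorem [16], such a law is unimodal and its modes lie within distance $1$ of its mean. Since $\mathbb EY<M$, we get $\Sigma_{M+1}\le\kappa\Sigma_M$. Removing the truncation completes the proof. ∎

### C. Proof of Proposition 3

*Normalized gains.* For any finitely supported $\eta$ with values in $\{0\}\cup[\delta,1/\delta]$, set $u_k(\eta)=0$ off the support. On the support, set
$$u_k(\eta)=\frac{\beta_k-a_k}{a_k(1-a_k)}=\frac{(1+\eta[k])(1-\zeta_k)}{\eta[k]+\zeta_k},$$
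where the second form follows from Proposition 1.5. Since $\eta[k](1-a_k)=a_k$, we have
$$\beta_k=a_k+a_k(1-a_k)u_k,\qquad c_k=a_k-a_k^2u_k.\tag{7}$$

The function $(1+\eta)(1-\zeta)/(\eta+\zeta)$ has partial derivatives $-(1-\zeta)^2/(\eta+\zeta)^2$ and $-(1+\eta)^2/(\eta+\zeta)^2$. Moreover, $\zeta_k$ is nondecreasing in the sequence $\eta$. Hence, for two sequences with the same support,
$$\eta'\ge\eta\ \Longrightarrow\ u_k(\eta')\le u_k(\eta).\tag{8}$$

On the support, $a_k(1-a_k)\ge\delta/4$, so $|u_k|\le4/\delta$. Suppose that $\eta$ and $\eta'$ differ at no more than $n$ frequencies. Using this bound at those frequencies and Proposition 1.4 at the others, we obtain
$$\sum_k|u_k(\eta)-u_k(\eta')|\le16n/\delta.\tag{9}$$

*Omitting one prime.* Let $\eta$ now be the sieved sequence, write $u_k=u_k(\eta)$, and fix $\ell$. Set $S_i=I_\ell\cap\mathcal S_i$ and $B_i=I_\ell\cap\mathcal B_i$. We claim that, for $i\le r$,
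$$\Delta_i:=\frac1{p_i}\sum_{k\in S_i}u_k-\sum_{k\in B_i}u_k\le\frac{16N}{\delta p_i^2}+\frac{40bQ}{\delta}.\tag{10}$$

Define $\eta'$ with the same support as $\eta$, as follows. On each $I_{\ell'}\cap\mathcal S_1$, let $\eta'[k]=\eta_{\ell',i'}$, where $i'\le r$ is the least index other than $i$ such that $p_{i'}$ divides $k$. If there is no such index, take $i'=r+1$. Write $u'_k=u_k(\eta')$.

Then $\eta'\ge\eta$, and the two sequences differ at no more than $N/p_i$ frequencies. By (8) and (9),
$$\Delta_i\le\frac1{p_i}\sum_{k\in S_i}u'_k-\sum_{k\in B_i}u'_k+\frac{16N}{\delta p_i^2}.\tag{11}$$

On each interval $I_{\ell'}$, the value $\eta'[k]$ depends only on $k$ modulo $Q/p_i$. Let $x\in[0,Q)$ be a multiple of $Q/p_i$. The sequences $\eta'$ and $\eta'[\cdot+x]$ can differ at $k$ only if some interval contains exactly one of $k$ and $k+x$. There are at most $2bQ$ such $k$. By Proposition 1.3 and (9),
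$$\sum_k|u'_{k+x}-u'_k|\le32bQ/\delta.$$
The sets $B_i+x$ and $I_\ell\cap(\mathcal B_i+x)$ differ by at most $2Q$ elements. Therefore,
$$\sum_{k\in I_\ell\cap(\mathcal B_i+x)}u'_k\le\sum_{k\in B_i}u'_k+\frac{40bQ}\delta.$$
The number $Q/p_i$ is invertible modulo $p_i$ and divisible by every other prime below $z$. The $p_i$ sets $\mathcal B_i+x$ thus partition $\mathcal S_i$. Averaging over $x$ and using (11) proves (10).

*Summation over the primes.* Write $\theta=\theta_\ell$. Let $\psi_i$ be the constant value of $a_k(a_k-\theta)$ on $B_i$, and let $\bar\psi_i$ be the average of $a_k(a_k-\theta)$ over $S_i$. Then $\bar\psi_1=0$ by the definition of $\theta$, and $\bar\psi_{r+1}=\psi_{r+1}$. Since $Q$ divides $|I_\ell|$, we have $|S_i|=p_i|B_i|$ for $i\le r$, so
$$\bar\psi_i=\psi_i/p_i+(1-1/p_i)\bar\psi_{i+1}.$$
With $U_i=\sum_{k\in S_i}u_k$, this gives
$$(\bar\psi_{i+1}-\psi_i)\Delta_i=\psi_i(U_i-U_{i+1})+\bar\psi_{i+1}U_{i+1}-\bar\psi_iU_i.$$
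Summing over $i$, we get
$$\sum_{k\in I_\ell}a_k(a_k-\theta)u_k=\sum_{i=1}^r(\bar\psi_{i+1}-\psi_i)\Delta_i.\tag{12}$$

The weights $\bar\psi_{i+1}-\psi_i$ are nonnegative. To see this, recall that the value of $a_k$ on $B_i$ is nondecreasing in $i$.

- If this value is at least $\theta$, then $\psi_{i'}\ge\psi_i$ for all $i'>i$, so $\bar\psi_{i+1}\ge\psi_i$.
- Otherwise, $\psi_1,\dots,\psi_i\le0$, and $\bar\psi_1=0$ forces $\bar\psi_{i+1}\ge0\ge\psi_i$.

The weights are also at most $1$, because $a(a-\theta)\in[-\theta^2/4,\,1-\theta]$ for $a\in[0,1]$. We insert (10) into (12) and use $\sum_ip_i^{-2}\le2/P$ and $r\le Q$. This shows that (12) is at most $(40/\delta)(N/P+bQ^2)$.

Finally, (7) gives
$$a_k(a_k-\theta)u_k=a_k-(1-\theta)c_k-\theta\beta_k.$$
We sum over all the intervals. Since $c_k\ge0$, $\beta_k\ge0$, and $\sum_k\beta_k\le M$, we obtain (3). ∎

### D. Proof of Theorem 1

*The bounds (4).* Set $g(v)=1/(1+v^\alpha)$. We use the classical integrals
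$$A=\int_0^\infty g=\frac{\pi/\alpha}{\sin(\pi/\alpha)},\qquad\int_0^\infty g^2=\Big(1-\frac1\alpha\Big)A.$$
Let $\kappa_M=c\,(2A/M)^\alpha$. Comparison with an integral gives
$$\mathcal F_M\sim\frac{2c}{\alpha-1}\Big(\frac M2\Big)^{1-\alpha}=\frac{M\kappa_M}{C_\alpha}.\tag{13}$$
The left side of (2) is invariant under rearrangement and is asymptotic to $2A(c/\kappa)^{1/\alpha}$ as $\kappa\to0$. Hence (2) holds for some $\kappa\sim\kappa_M$. Proposition 2 and the inequality $\mathcal T_M\ge\mathcal F_M$ give (4).

*Ranks in the sieve arrangement.* Let $R(y)=\#\{k\ge1:\tau(k)\le y\}$ and $\Lambda(y)=\log_2\log\log y$. We claim that
$$R(y)\le(1+o(1))\,y\,\Lambda(y).\tag{14}$$
The octaves with $2^l\le y$ contribute at most $2y$. Any other octave contributes only if $2^l\rho(\sqrt l)\le y$. By Mertens' theorem, this requires $l\le\log_2y+\Lambda(y)+O(1)$, which leaves at most $\Lambda(y)+O(1)$ octaves.

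In one of these octaves, let $x$ be the least value of $\min\{p(k),\sqrt l\}$ among the counted integers. None of them has a prime factor below $x$, and $2^l\rho(x)\le y$. By inclusion–exclusion, their number is at most $2^l\rho(x)+2^{\sqrt l}\le y+y^{o(1)}$. This proves (14).

Since $\tau(n)\le n$ for all $n$, we have
$$\tau(k)\le\phi_{\rm sv}(k)\le R(\tau(k))\le R(k).$$
This shows that $\phi_{\rm sv}$ is a rearrangement and gives the bounds quoted in Section V.

*Lower bound for the sieve arrangement.* For large $M$, define $y$ by $2Ay\Lambda(y)=M$, and set
$$\Lambda=\Lambda(y),\quad\mu=2^\Lambda=\log\log y,\quad z=\sqrt{\log_2y},\quad P=\mu^{2\alpha+2},\quad\delta=\mu^{-2\alpha}.$$
Then $P<z$, $Q\le z^z=y^{o(1)}$, and $\kappa_M=c(y\Lambda)^{-\alpha}$.

Consider the integers $l$ such that
$$\sqrt\Lambda\le l-\log_2y\le\Lambda-\sqrt\Lambda.$$
Shorten each octave $[2^l,2^{l+1})$ by fewer than $Q$ elements, so that its length becomes a multiple of $Q$. These intervals and their reflections are the $I_\ell$. Thus $b\sim2\Lambda$ and $N\le4y\mu$.

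For an interval that comes from octave $l$, set
$$v_i=2^l\rho(p_i)/y,\qquad\eta_{\ell,i}=v_i^{-\alpha}\qquad(1\le i\le r+1),$$
and $v_{r+2}=0$. Mertens' theorem gives $\rho(p_1)\asymp1/\Lambda$ and $\rho(z)\asymp1/\mu$. Uniformly in $l$, we deduce that
$$v_1\to\infty,\qquad v_{r+1}\to0,\qquad\mu^{-2}\le v_{r+1}\le v_1\le\mu.$$
In particular, $\eta$ is sieved with parameter $\delta$.

If $k\in I_\ell\cap\mathcal B_i$, then $\tau(|k|)\le yv_i$, because $z\le\sqrt l$. Since $\Lambda(yv_i)\sim\Lambda$ uniformly, (14) gives $|\phi_{\rm sv}(k)|\le(1+o(1))\,y\Lambda v_i$. Also, $\min_{1\le n\le x}\widehat h[n]\sim cx^{-\alpha}$ as $x\to\infty$. Hence, uniformly on $\mathbb Z$,
$$\widehat h\circ\phi_{\rm sv}\ge(1-o(1))\,\kappa_M\,\eta.\tag{15}$$

The set $I_\ell\cap\mathcal B_i$ has exactly $|I_\ell|2^{-l}y(v_i-v_{i+1})$ elements, and $a_k=g(v_i)$ on it. Moreover, $v_{i+1}/v_i=1-1/p_i\to1$ uniformly for $i\le r$. For $n=1,2$, we thus obtain Riemann sums that converge uniformly in $\ell$:
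$$\frac1y\sum_{k\in I_\ell}a_k^n=\frac{|I_\ell|}{2^l}\sum_{i=1}^{r+1}(v_i-v_{i+1})\,g(v_i)^n\longrightarrow\int_0^\infty g^n.$$
It follows that $\theta_\pm\to1-1/\alpha$ and $\sum_ka_k\sim2\Lambda yA=M$. The last term of (3) is $O(\Lambda y/\mu)+y^{o(1)}=o(M)$. Proposition 3 now gives, uniformly in $T$,
$$\Big(\frac1\alpha+o(1)\Big)\mathcal E(\eta,T)+\Big(1-\frac1\alpha\Big)M\ge(1-o(1))M.$$
Thus $\mathcal E(\eta,T)\ge(1-o(1))M$. Since $\mathcal E$ is monotone and homogeneous of degree one in $\eta$, (15) yields
$$\mathcal T_M(s_{\phi_{\rm sv}})\ge(1-o(1))M\kappa_M.$$
With (13) and (4), this proves the second limit in (5).

*Upper bound for the lacunary arrangement.* Let $f=s_{\phi_{\rm lac}}$ and $k_n=2^{n^2}$. For large $M$, set
$$D=\lceil\sqrt M/\log M\rceil,\qquad M_1=100D^2,\qquad K=\lfloor(M-M_1)/2\rfloor\sim M/2.$$
Write $f=f_{\rm lo}+f_{\rm hi}$, where $f_{\rm hi}$ gathers the frequencies $\pm k_n$ with $n>D$ not a square. Let
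$$\Omega=\{-D,\dots,D\}\cup\{\pm k_1,\dots,\pm k_D\}.$$
Each frequency $k\notin\Omega$ of $f_{\rm lo}$ has $|\phi_{\rm lac}(k)|\ge k^2/4$, and hence variance $O(|k|^{-2\alpha})$. Their total variance is $O(D^{1-2\alpha})=o(\mathcal F_M)$.

We use two groups of samples. For $0\le m<2K$ and $n>D$, let $\omega_{n,m}$ be the fractional part of $m\min(n,K)/(2K)$, rounded down to a multiple of $k_n/k_{n+1}=2^{-2n-1}$. The first group consists of the points
$$t_m=\sum_{n>D}\omega_{n,m}/k_n.$$
The terms of this sum occupy disjoint blocks of binary digits. Therefore, $0\le t_m\le1/k_{D+1}$, and $k_nt_m$ is within $2^{-2n-1}$ of $m\min(n,K)/(2K)$ modulo $1$. By separating the frequencies below and above $k_D$, we also find that
$$\mathbb E|f_{\rm lo}(t_m)-f_{\rm lo}(0)|^2=O\big((k_D/k_{D+1})^2+k_D^{1-2\alpha}\big)=O(4^{-D}).$$
Consequently, up to an error of variance $O(4^{-D})$,
$$f(t_m)=f_{\rm lo}(0)+2\operatorname{Re}\sum_{n>D,\ n\text{ not a square}}\widehat f[k_n]\,\mathrm e^{\mathrm j\pi m\min(n,K)/K}.$$
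In the discrete Fourier transform of these $2K$ samples, all terms with $n\ge K$ fall into bin $K$. The other bins give $f_{\rm lo}(0)$ and the coefficients of $f_{\rm hi}$ with $n<K$, with errors of variance $O(4^{-D})$. Since $t_0=0$, we also obtain $f_{\rm hi}(0)=f(0)-f_{\rm lo}(0)$ to this accuracy.

The second group consists of $M_1$ points of the grid $k_{D+1}^{-1}\mathbb Z/\mathbb Z$, on which $f_{\rm hi}$ equals $f_{\rm hi}(0)$. Let $\mathbf V$ be the matrix of the values of the $e_k$, $k\in\Omega$, at these points. The elements of $\Omega$ are distinct modulo $k_{D+1}$, and $|\Omega|\le5D$. For independent uniform grid points, we thus have
$$\mathbb E\|M_1^{-1}\mathbf V^*\mathbf V-\mathbf I\|_F^2\le|\Omega|^2/M_1\le1/4.$$
We can therefore fix points for which $\mathbf V^*\mathbf V\succeq(M_1/2)\mathbf I$.

We subtract the estimate of $f_{\rm hi}(0)$ from these samples and fit the coefficients on $\Omega$ by least squares. The mean-square error of this fit is $O(D^{1-2\alpha}+4^{-D})$. All remaining coefficients are estimated by zero. The total error is at most
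$$2\sum_{n\ge K}\widehat h[n]+O(D^{1-2\alpha}+M4^{-D})=(1+o(1))\mathcal F_M,$$
which proves the first limit in (5). ∎

### E. Proof of Theorem 2

*The operator.* Set $q=M-K$. Let $n$ be the integer in $[2q+\sqrt K,\,2q+\sqrt K+2)$ for which $K+n$ is odd. Then $n\ge2$. Write $K+n=2F+1$ and define
$$J=\{-F,\dots,F\},\qquad d=|J|-M=n-q,\qquad R=\Big\lfloor\frac{2F}{n-1}\Big\rfloor\ge\frac K{n-1}.$$
Let $H$ consist of the points $\pm(F-iR)$ for $0\le i<\lfloor n/2\rfloor$, together with $0$ if $n$ is odd. This is a symmetric subset of $J$ with $n$ elements, any two of which are at least $R$ apart.

We take $\widehat L=0$ on $J\setminus H$, $\widehat L=1$ on $H$, and $\widehat L[k]=|k|/\gamma_0$ outside $J$. Measuring the $K$ null-space frequencies shows that $\mathcal F_K\le n+4\gamma_0^2$.

*Translating the gaps.* Adding samples cannot increase the error, so we may assume that $T$ has $M$ distinct points. By the Vandermonde determinant, the restriction of $X$ to any interval of length at least $M$ has dimension $M$.

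Let $J'=J+\{0,\dots,R-1\}$. For $0\le x<R$, Proposition 1 gives
$$c_k(\mathbf 1_J)=c_{k+x}(\mathbf 1_{J+x})\le c_{k+x}(\mathbf 1_{J'}).$$
The $R$ sets $H+x$ are disjoint, and $\mathcal E(\mathbf 1_{J'},T)=d+R-1$. Hence
$$\sum_{k\in H}c_k(\mathbf 1_J)\le\frac{d+R-1}R\le B:=1+\frac{(d-1)(n-1)}K.\tag{16}$$

*The error.* Let the $d$ columns of $\mathbf Z$ be an orthonormal basis of the orthogonal complement of $X|_J$ in $\mathbb C^J$. The diagonal entries of $\mathbf Z\mathbf Z^*$ are the $c_k(\mathbf 1_J)$. Let $\mathbf W=\operatorname{diag}(1/\widehat h[k])_{k\in J}$. The orthogonal complement of $\mathbf W^{-1/2}X|_J$ is the range of $\mathbf W^{1/2}\mathbf Z$, so that
$$\mathcal E(\widehat h,T)\ge\mathcal E(\widehat h\mathbf 1_J,T)=\operatorname{tr}\big[(\mathbf Z^*\mathbf W\mathbf Z)^{-1}\big]\ge\frac{d^2}{\operatorname{tr}(\mathbf Z^*\mathbf W\mathbf Z)}\ge\frac{d^2}{B+d\gamma_0^2}.$$
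The last step uses (16). Letting $\gamma_0\to0$, we see that the supremum in (6) is at least $d^2/(nB)$.

It remains to bound this quantity. Set $w=n-2q$, so that $d=q+w$. We have $nw\le d^2$ and $n(d-1)\le d(n-1)$. The Cauchy–Schwarz inequality gives $(n-1)^2/d\le4q+(w-1)^2/w$. Therefore,
$$\frac{KnB}{d^2}\le\frac Kw+\frac{(n-1)^2}d\le4q+\frac{K+(w-1)^2}w\le4q+2\sqrt K,$$
where the last inequality follows from $(w-1-\sqrt K)^2\le1\le2\sqrt K$. ∎
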